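# Deviation bounds for quadratic forms with exceptional directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spokoiny (2013) obtained chi-squared type deviation bounds for a random vector $\xi\in\mathbb R^p$ satisfying $\log\mathbb E e^{\gamma^\top\xi}\le\|\gamma\|^2/2$ on a ball. We ask how many directions can be left out of this condition. If it holds along all but a fraction $\delta$ of the lines through the origin, then
$$\mathbb P\big(\|\xi\|^2\ge p+2\sqrt{px}+2x\big)\le e^{-x}+\delta\big(4+\sqrt{p/x}\big).$$
We construct vectors showing that, for fixed $x$, the factor $\sqrt p$ is necessary. The Gaussian bound survives for every fixed $x$ as $p\to\infty$ exactly when $\delta=o(p^{-1/2})$. For levels between $p$ and $2p$, and $e^{-\sqrt p}\le\delta\le1/2$, we determine the largest possible deviation probability up to absolute constants. For a general nonnegative quadratic form we obtain matching bounds in an explicit zone of deviations.

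*AMS Subject Classification:* Primary 60E15. Secondary 60F10.

## 1 Introduction

This paper determines how large a set of directions can be removed from an exponential moment condition before the chi-squared deviation bound is lost. Let $\xi$ be a random vector in $\mathbb R^p$, let $\Gamma=-\Gamma$ be a Borel set, and suppose that
$$\log\mathbb E\exp(\gamma^\top\xi)\le\|\gamma\|^2/2,\qquad\gamma\in\Gamma.\tag{1.1}$$
For $\Gamma=\mathbb R^p$, Hsu et al. (2012) proved that a quadratic form $\|B\xi\|^2$ obeys the Gaussian bound of Laurent and Massart (2000). Other approaches to such bounds are given by Zhivotovskiy (2024) and Liu et al. (2025). Spokoiny (2013) showed that a large Euclidean ball $\Gamma$ suffices for moderate deviations; see also Spokoiny and Zhilova (2013) and Spokoiny (2023).

Section 6 of Spokoiny (2013) considers the ball of another norm and identifies its Gaussian measure as the relevant quantity. Measure $1/2$ is enough there, but the deviation event is intersected with a constraint on that norm of $\xi$. In all these results $\Gamma$ is a convex neighbourhood of the origin. We study what the Gaussian measure of $\Gamma$ gives by itself, without convexity and without a constraint on $\xi$.

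Call a unit vector $\theta$ *exceptional* if the inequality in (1.1) fails at some point of the line $\mathbb R\theta$. Suppose the exceptional directions have uniform measure at most $\delta$. Our main finding is that they cost $\delta/s$ at the level $(1+s)p$. More precisely, with $\phi(s)=s-\log(1+s)$,
$$\sup_\xi\,\mathbb P\big(\|\xi\|^2\ge(1+s)p\big)\asymp\min\big\{1,\ e^{-p\phi(s)/2}+\delta/s\big\}$$
for $p\ge2$, $e^{-\sqrt p}\le\delta\le1/2$, $0<s\le1$ and $s\log(1/\delta)\le1$. Chi-squared fluctuations correspond to $s\asymp p^{-1/2}$, so the critical measure is $p^{-1/2}$. If $\delta\sqrt p\to\infty$, the quantity $(\|\xi\|^2-p)/\sqrt p$ can tend to infinity in probability, even when $\delta\to0$.

To see how exceptional directions arise, take a Gaussian linear regression with misspecified error variances. The score, standardized with the nominal variances, is $\xi\sim\mathcal N(0,\Sigma)$. Condition (1.1) holds on the cone $\{\gamma^\top\Sigma\gamma\le\|\gamma\|^2\}$. For $\Sigma=\operatorname{diag}(2,1-a,\dots,1-a)$ with $0<a<1$, this cone contains no neighbourhood of the origin, and rescaling $\xi$ to restore one doubles the leading term of the bound. Yet the exceptional directions have measure at most $(1+a)^{-(p-1)/2}$.

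The usual proof writes $\exp(\mu\|\xi\|^2/2)$ as a Gaussian average of $\exp(\gamma^\top\xi)$. For $\|\xi\|^2\asymp p$ and $\mu\asymp p^{-1/2}$, almost all of this average comes from a half-space of Gaussian measure $e^{-c\sqrt p}$. An exceptional set of polynomially small measure can contain that half-space. We therefore follow the average along the heat flow and truncate it by a concave function. The underlying martingale is that of stochastic localization (Eldan, 2013), and the choice of the truncation is in the spirit of Burkholder (1984). Our examples borrow random half-spaces from Nazarov (2003) and power-law weights from the random energy model (Derrida, 1981; Ruelle, 1987).

There is related work in convex geometry. Concentration of $\|\xi\|$ implies, under a covariance bound, that most marginals are nearly Gaussian; see Sudakov (1978), Diaconis and Freedman (1984), and, for tails, Sodin (2007). Our upper bound is a one-sided converse. Paouris (2006) bounds the norm of a log-concave vector through moments of its marginals. Klartag (2017) finds a marginal with Gaussian lower tail estimates for any vector with a density. Letwin and Mikulincer (2026) find sub-Gaussian directions of convex bodies. These last three results hold up to constant factors and do not address the leading term $p$. We know of no earlier result on the threshold studied here.

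Section 2 recalls the Gaussian bound. Section 3 treats the Euclidean norm and Section 4 general quadratic forms. Section 5 states the main construction. The proofs are in the Appendix.

## 2 The Gaussian benchmark

Throughout, $\varepsilon$ is a standard normal vector in $\mathbb R^p$, independent of everything else. The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants. We write $Q(x)=\mathbb P(|\varepsilon_1|>x)$. On $[0,\infty)$ the function $Q(x)e^{x^2/2}$ is decreasing, at most one, and of order $1/(1+x)$.

Let $B$ be symmetric with $\lambda_{\max}(B^2)=1$, and put
$$\mathtt p=\operatorname{tr}B^2,\qquad\mathtt v^2=2\operatorname{tr}B^4.$$
Given $u>0$, define
$$f(t)=\tfrac12t(\mathtt p+u)+\tfrac12\log\det(I-tB^2),\qquad0\le t<1,$$
and let $\mu$ be the maximizer of $f$. The following known result is stated for comparison.

**Theorem 2.1** (Laurent and Massart, 2000; Hsu et al., 2012). *If (1.1) holds with $\Gamma=\mathbb R^p$, then*
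$$\mathbb P\big(\|B\xi\|^2\ge\mathtt p+u\big)\le e^{-f(\mu)}.$$
*For $u=\mathtt v\sqrt{2x}+2x$ one has $f(\mu)\ge x$.*

If $B=I$ and $u=sp$, then $\mu=s/(1+s)$ and $f(\mu)=p\phi(s)/2$. In general $f'$ is concave, with $f'(0)=u/2$ and $f'(\mu)=0$. Hence
$$f(t)\ge\frac u2\Big(t-\frac{t^2}{2\mu}\Big)\ge\frac{ut}4,\qquad0\le t\le\mu.\tag{2.1}$$

## 3 Bounds for the $\ell_2$-norm

The first result applies to any symmetric set $\Gamma$ and keeps the Gaussian term unchanged.

**Theorem 3.1.** *Let $\xi$ fulfill (1.1), let $s>0$, and suppose that $\mathbb P(\sigma\varepsilon\notin\Gamma)\le\delta$ for $0<\sigma^2\le s$. Then*
$$\mathbb P\big(\|\xi\|^2\ge(1+s)p\big)\le e^{-p\phi(s)/2}+\varkappa\,\delta\,(2+1/s).$$
*Here $\varkappa\le2$ depends only on $z=ps^2/(1+s)$, and $\varkappa\to1$ as $z\to\infty$.*

The choice $s=2\sqrt{x/p}+2x/p$ gives the following form.

**Corollary 3.2.** *If the exceptional directions of $\xi$ have uniform measure at most $\delta$, then for every $x>0$*
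$$\mathbb P\big(\|\xi\|^2\ge p+2\sqrt{px}+2x\big)\le e^{-x}+\delta\big(4+\sqrt{p/x}\big).$$

A finite radius $\mathtt g$, as in Spokoiny (2013), is also covered. Suppose that outside a fraction $\delta$ of directions the condition is known only for $\|\gamma\|\le\mathtt g$, where $\mathtt g^2\ge10(\sqrt{px}+x)$. Since $\mathbb P(\|\varepsilon\|^2>5p)\le e^{-p}$, the same bound holds with $\delta+e^{-p}$ in place of $\delta$.

To describe the sharpness of these bounds, we define two suprema of $\mathbb P(\|\xi\|^2\ge(1+s)p)$.

- $P_{\rm dir}(\delta,s)$ is taken over all $\xi$ whose exceptional directions have uniform measure at most $\delta$.
- $P_{\rm set}(\delta,s)$ is taken over all $\xi$ fulfilling (1.1) on some symmetric $\Gamma$ with $\mathbb P(\sigma\varepsilon\notin\Gamma)\le\delta$ for every $\sigma>0$.

Clearly $P_{\rm dir}\le P_{\rm set}$.

**Theorem 3.3.** *Let $p\ge2$, $0<s\le1$ and $e^{-\sqrt p}\le\delta\le1/2$. Define $\tau$ by $Q(\tau)=\delta$. Then*
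$$P_{\rm dir}(\delta,s)\asymp P_{\rm set}(\delta,s)\asymp\min\Big\{1,\ e^{-p\phi(s)/2}+\Big(\tau+\frac1s\Big)\delta\,e^{-s\tau^2/2}\Big\}.$$

For $s\log(1/\delta)\le1$ the last term is of order $\delta/s$. On the scale of chi-squared fluctuations the transition looks as follows.

**Corollary 3.4.** *Let $p\to\infty$, $0<\delta_p\le1/2$ and $\delta_p\sqrt p\to L$. If $L<\infty$, then for every fixed $t>0$*
$$c\min\{1,L/t\}\le\liminf P_{\rm dir}(\delta_p,t/\sqrt p)\le\limsup P_{\rm set}(\delta_p,t/\sqrt p)\le e^{-t^2/4}+2L/t.$$
*If $L=\infty$, there are vectors $\xi_p$ whose exceptional directions have measure at most $\delta_p$ and for which $(\|\xi_p\|^2-p)/\sqrt p\to\infty$ in probability.*

Thus the Gaussian bound holds in the limit for all $t$ if and only if $L=0$. For $0<L<\infty$ the worst-case tail decays only like $1/t$.

The leading constant in Theorem 3.1 is also optimal.

**Theorem 3.5.** *Let $p$, $s\in(0,1]$ and $\delta>0$ vary so that*
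$$\delta/s\to0,\qquad s\log(1/\delta)\to0,\qquad e^{-p\phi(s)/2}=o(\delta/s).$$
*Then $P_{\rm set}(\delta,s)=(1+o(1))\,\delta/s$.*

For instance, one can take $\delta=1/p$ and $s=p^{-1/4}$. For $P_{\rm dir}$ we determine the order but not the leading constant.

## 4 Bounds for a quadratic form

Let $B$, $\mathtt p$, $\mathtt v$, $f$ and $\mu$ be as in Section 2, and put
$$w_t=\sqrt t\,(I-tB^2)^{-1/2}\varepsilon,\qquad0<t<1.$$

**Theorem 4.1.** *Let $\xi$ fulfill (1.1), let $u>0$ and $0<\delta\le1$, and suppose that $\mathbb P(Bw_t\notin\Gamma)\le\delta$ for $0<t\le\mu$. Then*
$$\mathbb P\big(\|B\xi\|^2\ge\mathtt p+u\big)\le e^{-f(\mu)}+\delta\big\{9+9\mathtt p/u+16\log(e/\delta)\big\}.$$

For larger deviations it is enough to measure the exceptional directions by a single law. The resulting bound is sharp for each matrix $B$.

**Theorem 4.2.** *Let $0<\delta\le1/2$ and $\ell=\log(1/\delta)$. Let $P_B(\delta,u)$ be the supremum of $\mathbb P(\|B\xi\|^2\ge\mathtt p+u)$ over all $\xi$ for which $B\varepsilon/\|B\varepsilon\|$ is exceptional with probability at most $\delta$. Then*
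$$P_B(\delta,u)\le58\,\delta\,(1+\mathtt p/u)\qquad\text{if }u\ge8\mathtt v\sqrt\ell+16\ell,$$
$$P_B(\delta,u)\ge c\min\{1,\delta\mathtt p/u\}\qquad\text{if }0<u\le\mathtt p/(1\vee\ell).$$
*When both conditions hold, $P_B(\delta,u)\asymp\min\{1,\delta\mathtt p/u\}$.*

## 5 Vectors with few exceptional directions

The main construction does not depend on the dimension or on how directions are measured. It shows that, on a given event, a vector with few exceptional directions can imitate a Gaussian vector with inflated variance.

**Theorem 5.1.** *Let $\pi$ be any probability measure on the unit sphere, $0<\delta\le1/2$ and $0<s\le1$. Each of the following bounds is satisfied by some symmetric vector $\xi$ whose exceptional directions have $\pi$-measure at most $\delta$.*

*(i) For a given Borel set $A$,*
$$\mathbb P(\xi\in A)\ge\mathbb P\big(\sqrt{1+s}\,\varepsilon\in A\big)-C(s/\delta)^{1/4}.$$

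*(ii) For a given matrix $B$ as in Section 2, provided that $s\log(1/\delta)\le1$,*
$$\mathbb P\big(\|B\xi\|^2\ge(1+s)\mathtt p\big)\ge c\min\{1,\delta/s\}.$$

Apart from an atom at zero, $\xi$ is a mixture of Gaussian clouds placed along finitely many random axes. Each axis carries a continuum of clouds. Different clouds come close to violating (1.1) at different values of $\|\gamma\|$, but in the same directions. This sharing of exceptional directions produces the full factor $1/s$.

## Appendix A. Proof of Theorem 3.1

We prove the main lemma for a general $B$. Put $y^2=\mathtt p+u$, $\rho=u/y^2$ and $A=\{\|B\xi\|\ge y\}$, and assume $\mathbb P(A)>0$. On $A$ let $\zeta=yB\xi/\|B\xi\|$. For $w\in\mathbb R^p$ define
$$F(w)=\mathbb E\cosh(w^\top\zeta)\mathbf 1_A,\qquad G(w)=e^{\|Bw\|^2/2},\qquad m=F/G.$$
Since $\|\zeta\|=y$,
$$\Delta F=y^2F,\qquad\|\nabla F\|\le yF,\qquad\Delta G=(\mathtt p+\|B^2w\|^2)G.$$
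Let $\mathcal E=\{w:Bw\notin\Gamma\}$. We have $|w^\top\zeta|\le|(Bw)^\top\xi|$ on $A$, and $\Gamma$ is symmetric. Therefore (1.1) gives $m\le1$ outside $\mathcal E$.

Define
$$\psi(m)=\begin{cases}m,&m\le1,\\1+(1-m^{-\rho})/\rho,&m>1,\end{cases}$$
and
$$H=G\,\psi(m),\qquad J(t)=e^{-ty^2/2}\,\mathbb EH(\sqrt t\,\varepsilon).$$
Then
$$J(0)=\mathbb P(A),\qquad H=F\ \text{ outside }\mathcal E,\qquad0\le H\le G\,(1+\rho^{-1}\mathbf 1_{\mathcal E}).\tag{A.1}$$

**Lemma A.1.** *For $0\le t_0\le t_1$,*
$$J(t_0)\le J(t_1)+\frac{1+\rho}2\int_{t_0}^{t_1}e^{-ty^2/2}\,\mathbb E\big[(\Lambda^2G\mathbf 1_{\mathcal E})(\sqrt t\,\varepsilon)\big]dt,$$
*where $\Lambda(w)=y+\|B^2w\|$. If $B=I$, one can take $\Lambda=y$.*

*Proof.* The derivative $\psi'$ is Lipschitz, so
$$\nabla H=\psi'(m)\nabla F+\{\psi(m)-m\psi'(m)\}\nabla G$$
is locally Lipschitz. Differentiating again gives, almost everywhere,
$$y^2H-\Delta H=G\big[(u-\|B^2w\|^2)(\psi-m\psi')-m^2\psi''\|\nabla\log m\|^2\big].$$
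On $\{m=1\}$ we have $\nabla m=0$ almost everywhere, and the last term is read as zero. The right side thus vanishes almost everywhere on $\{m\le1\}$. For $m>1$,
$$\psi-m\psi'=\frac{1+\rho}\rho(1-m^{-\rho}),\qquad-m^2\psi''=(1+\rho)m^{-\rho}.$$

Put $a=\nabla\log F$. Then $\|\nabla\log m\|=\|a-B^2w\|\le y+\|B^2w\|$. If $B=I$ and $m(w)>1$, the convexity of $\log F$ and the bound $F(0)\le1$ give
$$\|w\|^2/2<\log F(w)\le a^\top w.$$
In that case $\|a-w\|\le\|a\|\le y$. Using $u=\rho y^2$, we obtain in both cases
$$y^2H-\Delta H\le(1+\rho)G\big[y^2(1-m^{-\rho})+\Lambda^2m^{-\rho}\big]\mathbf 1(m>1)\le(1+\rho)\Lambda^2G\mathbf 1_{\mathcal E}.$$

On $\{m>1\}$ we have $G<F\le e^{y\|w\|}$, and elsewhere $H=F$. Hence $H$, $\nabla H$ and $\Delta H$ grow at most exponentially. Integration by parts against the heat kernel gives
$$J'(t)=\tfrac12e^{-ty^2/2}\,\mathbb E(\Delta H-y^2H)(\sqrt t\,\varepsilon).$$
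Integrating in $t$ proves the lemma. ∎

For $0<t<1$ and any function $g\ge0$, a Gaussian change of measure gives
$$e^{-ty^2/2}\,\mathbb E(Gg)(\sqrt t\,\varepsilon)=e^{-f(t)}\,\mathbb Eg(w_t).\tag{A.2}$$

Now let $B=I$ and $u=sp$. Then $\mu=\rho$ and $z=\rho^2y^2$. For $t\le\rho$ the covariance of $w_t$ is $\sigma^2I$ with $\sigma^2=t/(1-t)\le s$, so $\mathbb P(w_t\in\mathcal E)\le\delta$. In the variable $r=ut/2$, inequality (2.1) reads $f(t)\ge r-r^2/z$ for $r\le z/2$. In particular $f(\mu)\ge z/4$.

Apply Lemma A.1 with $t_0\le t_1=\rho$, and use (A.1) and (A.2). With $r_0=ut_0/2$ this yields
$$J(t_0)\le e^{-p\phi(s)/2}+\delta\,\frac{1+\rho}\rho\Big(e^{-z/4}+\int_{r_0}^{z/2}e^{-r+r^2/z}dr\Big).\tag{A.3}$$
Take $t_0=0$ and let $\varkappa$ be the expression in parentheses. The integrand is at most $e^{-r/2}$. Hence $\varkappa\le2$, and $\varkappa\to1$ by dominated convergence. Finally, $(1+\rho)/\rho=2+1/s$. ∎

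## Appendix B. Proof of Theorem 5.1

We use the elementary inequality
$$e^{(1+s)a}-1\le(1+s)e^{sa}(e^a-1),\qquad a\ge0,\tag{B.1}$$
and the following observation.

**Lemma B.1.** *If a symmetric random variable $V$ satisfies $\mathbb Ee^{\lambda V}\le Ke^{\lambda^2/2}$ for all $\lambda$, then*
$$\mathbb Ee^{\lambda V}-1\le eK(e^{\lambda^2/2}-1)\qquad\text{for all }\lambda.$$

*Proof.* The ratio $(\mathbb Ee^{\lambda V}-1)/\lambda^2$ is nondecreasing in $|\lambda|$. It is therefore at most $eK/2$ for $\lambda^2\le2$. For $\lambda^2\ge2$ use $e^{\lambda^2/2}\le e(e^{\lambda^2/2}-1)$. ∎

**The construction.** Fix $N\ge1$ and $0<h\le1/4$. Draw independent standard normal vectors $n_1,\dots,n_N$, called axes. Given the axes, define
$$\zeta=\pm\sqrt{1+s}\,\big(Un_j+\sqrt{1-U^2}\,\varepsilon\big).$$
Here the sign, the index $j\in\{1,\dots,N\}$ and the number $U\in[1-h,1]$ are uniform and independent. Averaged over the axes, the law of $\zeta$ is $\mathcal N(0,(1+s)I)$.

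For a fixed unit vector $\theta$, the variables $X_i=\theta^\top n_i$ are independent and standard normal. Given the axes, $\mathbb Ee^{\lambda\theta^\top\zeta}=N^{-1}\sum_ik_\lambda(X_i)$, where
$$k_\lambda(x)=\mathbb E_U\cosh(bx)\,e^{(1+s)\lambda^2/2-b^2/2},\qquad b=\lambda\sqrt{1+s}\,U.$$
For $\lambda>0$ put
$$R_\lambda(x)=\frac{k_\lambda(x)-1}{e^{\lambda^2/2}-1},\qquad W(x)=\sup_{\lambda>0}R_\lambda(x),\qquad M=\sup_{\lambda>0}\frac1N\sum_iR_\lambda(X_i).$$
The functions $R_\lambda$ and $W$ are nonnegative, even and nondecreasing in $|x|$. The law of $M$ does not depend on $\theta$.

**Lemma B.2.** *Suppose that $K\ge1$ and $\mathbb P(M>K)\le\delta_1$. For every Borel set $A$ there is a symmetric $\xi$ whose exceptional directions have $\pi$-measure at most $\delta$ and*
$$\mathbb P(\xi\in A)\ge K^{-1}\big\{\mathbb P(\sqrt{1+s}\,\varepsilon\in A)-\delta_1/\delta\big\}.$$

*Proof.* Let $q_0$ be the expression in braces. If $q_0\le0$, take $\xi=0$. Otherwise consider the following functions of the axes:
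$$D=\pi\{\theta:M>K\},\qquad q=\mathbb P(\zeta\in A\mid n_1,\dots,n_N).$$
Fubini's theorem and Markov's inequality give $\mathbb E[q-\mathbf 1(D>\delta)]\ge q_0$. Hence some realization of the axes has $D\le\delta$ and $q\ge q_0$. Fix it. Let $\xi$ equal $\zeta$ with probability $1/K$, and zero otherwise. Every direction with $M\le K$ is then non-exceptional. ∎

**Lemma B.3.** *For $x\ge0$,*
$$W(x)\le\frac C{1+hx}\exp\big\{(1+s+32sh)x^2/2\big\}.$$

*Proof.* Put $r=1-h$ and $\beta=1-s/((1+s)r^2)$. Then $1/9\le\beta\le1$ and
$$\frac1\beta=1+s+\frac{s(1-r^2)}{r^2\beta}\le1+s+32sh.$$
Since $s\lambda^2-b^2\le-\beta b^2$,
$$e^{-\lambda^2/2}k_\lambda(x)\le\mathbb E_Ue^{bx-\beta b^2/2}=e^{x^2/(2\beta)}\,\mathbb E_Ue^{-\beta(b-x/\beta)^2/2}.\tag{B.2}$$
The variable $b$ is uniform on $[(1-h)b_0,b_0]$, where $b_0=\lambda\sqrt{1+s}$. The last expectation is at most one. If $b_0\ge x/2$, it is also at most $\sqrt{2\pi/\beta}/(hb_0)\le C/(hx)$. If $b_0<x/2$, it is at most $e^{-x^2/72}$. It is therefore always at most $C/(1+hx)$.

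As a function of $\lambda$, $k_\lambda(x)$ is the moment generating function of a symmetric variable. Lemma B.1 completes the proof. ∎

**Lemma B.4.** *Let $h=1/4$, $\delta_0,\eta\in(0,1/2]$ and $T\ge1$, with*
$$\eta T^2\ge2\log\{2/(\eta\delta_0)^2\}.\tag{B.3}$$
*Take $N=\lfloor\delta_0/Q(T)\rfloor$. With probability at least $1-3\delta_0$,*
$$M\le e^{289sT^2}\Big(1+C\eta+\frac C{\delta_0T^2}\Big).$$

*Proof.* By (B.3), $Q(T)\le\delta_0$. Thus $N\ge1$ and $N\ge\delta_0/(2Q(T))$. With probability at least $1-\delta_0$, all $|X_i|\le T$. On this event, with $T'=(1-\eta)T$,
$$M\le\sup_\lambda\frac1N\sum_iR_\lambda(|X_i|\wedge T')+S,\qquad S=\frac1N\sum_iW(X_i)\mathbf 1(T'<|X_i|\le T).$$

*The first term.* Let $Q_N(t)=N^{-1}\#\{i:|X_i|>t\}$. The process $Q_N(t)/Q(t)$ is a martingale in $t$ with mean one. Its variance at $T'$ is at most $1/(NQ(T'))$, and
$$NQ(T')\ge\frac{\delta_0}2e^{(T^2-T'^2)/2}\ge\frac{\delta_0}2e^{\eta T^2/2}\ge\frac1{\eta^2\delta_0}.$$
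By Doob's inequality, $Q_N\le(1+\eta)Q$ on $[0,T']$ with probability at least $1-\delta_0$. On this event monotonicity gives, for all $\lambda$ at once,
$$\frac1N\sum_iR_\lambda(|X_i|\wedge T')\le(1+\eta)\,\mathbb ER_\lambda(|X_1|\wedge T').$$

If $\lambda\le24T$, use $\mathbb Ek_\lambda(X_1)=e^{(1+s)\lambda^2/2}$ and (B.1). The expectation on the right is then at most $(1+s)e^{288sT^2}\le e^{289sT^2}$. If $\lambda>24T$, then $b\ge18T$, and (B.2) gives $R_\lambda\le1$ on $[0,T]$. So the first term is at most $(1+\eta)e^{289sT^2}$.

*The second term.* On $[T',T]$, Lemma B.3 gives $W(x)\le CT^{-1}e^{x^2/2+5sT^2}$. Hence $\mathbb ES\le C\eta e^{5sT^2}$. Also $\int_0^Te^{x^2/2}dx\le2e^{T^2/2}/T$ and $1/N\le Ce^{-T^2/2}/(\delta_0T)$. Therefore
$$\operatorname{Var}S\le\frac{Ce^{10sT^2}}{NT^2}\int_0^Te^{x^2/2}dx\le\frac{Ce^{10sT^2}}{\delta_0T^4}.$$
By Chebyshev's inequality, $S\le Ce^{5sT^2}\{\eta+1/(\delta_0T^2)\}$ with probability at least $1-\delta_0$. ∎

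**Proof of (i).** Put $a=\delta/s$. We may assume that $a$ exceeds a large absolute constant, since otherwise $\xi=0$ works. Choose
$$\eta=a^{-1/4},\qquad\delta_0=\delta a^{-1/4},\qquad T^2=a^{1/2}/\delta.$$
Condition (B.3) becomes $a^{1/4}/\delta\ge2\log(2a/\delta^2)$. It holds for large $a$, uniformly in $\delta\le1/2$. Moreover $sT^2=a^{-1/2}$ and $\delta_0T^2=a^{1/4}$. Apply Lemma B.2 with $K=1+Ca^{-1/4}$ and $\delta_1/\delta=3a^{-1/4}$. ∎

**Proof of (ii).** The centered variable $Y=\|B\varepsilon\|^2-\mathtt p$ satisfies
$$\mathbb EY^2=\mathtt v^2,\qquad\mathbb EY^4=48\operatorname{tr}B^8+3\mathtt v^4\le15\mathtt v^4.$$
Hölder's inequality gives $(\mathbb E|Y|)^2\ge\mathtt v^2/15$. On the other hand $(\mathbb E|Y|)^2=4(\mathbb EY_+)^2\le4\mathtt v^2\,\mathbb P(Y>0)$. Thus
$$\mathbb P(\|B\varepsilon\|^2\ge\mathtt p)\ge1/60.\tag{B.4}$$
Choose $\eta=1/2$, $\delta_0=\delta/360$ and $T^2=64/s$. Then $T^2\ge56+8\log(1/\delta)$, which implies (B.3). Apply Lemma B.2 with $K=C(1+s/\delta)$ and $\delta_1/\delta=1/120$. ∎

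## Appendix C. Proof of Theorem 3.3 and Corollary 3.4

Write $f_*=p\phi(s)/2$ and $y^2=(1+s)p$. The assumptions of the theorem give
$$\tau\ge2/3,\qquad\tau^2\le2\log(1/\delta)\le C\tau^2,\qquad\tau^4\le4p,\qquad\tau\delta\asymp e^{-\tau^2/2}.$$

**The upper bound.** If $s\tau^2\le32$, Theorem 3.1 is sufficient. Suppose $s\tau^2>32$, so that $sp>8\tau^2$. In the notation of Appendix A, take $t_0=(1+s)\tau^2/p\le\rho/2$. Then
$$r_0=\tfrac12s(1+s)\tau^2\le z/4,\qquad r_0^2/z=(1+s)^3\tau^4/(4p)\le8.$$
For $r_0\le r\le z/2$ we have $r-r^2/z\ge r_0-8+(r-r_0)/4$. Hence (A.3) gives
$$J(t_0)\le e^{-f_*}+C\delta e^{-r_0}/s.$$

We next bound $J(t_0)$ from below. Put $T=y\sqrt{t_0}=(1+s)\tau$. Given $\xi$ on the event $A$, write $\sqrt{t_0}\,\varepsilon^\top\zeta=TX$ with $X$ standard normal. Among events of probability at least $1-\delta$, the integral of $\cosh(TX)$ is smallest over $\{|X|\le\tau\}$. Since $H=F$ on $\Gamma$ and $H\ge0$,
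$$\frac{J(t_0)}{\mathbb P(A)}\ge e^{-T^2/2}\,\mathbb E\cosh(TX)\mathbf 1(|X|\le\tau)=\mathbb P(s\tau\le X\le s\tau+2\tau)\ge\frac{c\,e^{-s^2\tau^2/2}}{1+s\tau}.$$
Combining the two estimates,
$$\mathbb P(A)\le C(1+s\tau)e^{s^2\tau^2/2-f_*}+C(\tau+1/s)\delta e^{-s\tau^2/2}.$$
If $s\tau\le16$, the first term is at most $Ce^{-f_*}$. Otherwise $f_*\ge z/4\ge s^2\tau^4/32\ge8\tau^2$, and the first term is at most $Ce^{-\tau^2}\le C\tau\delta e^{-s\tau^2/2}$.

**The Gaussian term in the lower bound.** Let $\omega$ be uniform on the sphere of radius $y$, and let $q_\gamma$ be the density of $\|\varepsilon+\gamma\|^2$. Polar coordinates give
$$e^{-\|\gamma\|^2/2}\,\mathbb Ee^{\gamma^\top\omega}=q_\gamma(y^2)/q_0(y^2).$$
A noncentral chi-squared law is a mixture of the laws $\chi^2_{p+2j}$, $j\ge0$. Each of these is a convolution with $\chi_p^2$. Therefore
$$q_\gamma\le\max q_0=q_0(p-2)\le e\,q_0(p).$$
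Also $q_0(y^2)=q_0(p)e^{-f_*}/(1+s)$, so the ratio above is at most $2e^{1+f_*}$.

Let $\xi=\omega$ with probability $e^{-f_*}/(2e^2)$, and $\xi=0$ otherwise. By Lemma B.1 this vector has no exceptional direction. Thus $P_{\rm dir}\ge ce^{-f_*}$.

**The second term in the lower bound.** If $s\log(1/\delta)\le1$, then $s\tau\le3$, and Theorem 5.1(ii) gives the required bound.

Otherwise $s\tau^2\ge c$. Use the construction of Appendix B with $N=1$ and
$$h=\min\{1/4,\ 1/(s\tau^2)\}\asymp1/(s\tau^2).$$
Define $T$ by $Q(T)=\delta/120$, so that $\tau^2\le T^2\le\tau^2+2\log120$. Then $\mathbb P(M>W(T))\le\delta/120$. Since $shT^2\le C$, Lemma B.3 gives
$$1/W(T)\ge c(1+h\tau)e^{-(1+s)\tau^2/2}\ge c(\tau+1/s)\delta e^{-s\tau^2/2}.$$
Lemma B.2 with $K=1\vee W(T)$, together with (B.4), completes the proof of Theorem 3.3. ∎

**Proof of Corollary 3.4.** For $L<\infty$, apply Theorems 3.1 and 5.1(ii) with $s=t/\sqrt p$. The lower bound is trivial if $L=0$, and $s\log(1/\delta_p)\to0$ if $L>0$.

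For $L=\infty$, take $s=(\delta_p/\sqrt p)^{1/2}$. Then $s/\delta_p\to0$ and $s\sqrt p\to\infty$. Apply Theorem 5.1(i) to $A=\{x:\|x\|^2\ge(1+s/2)p\}$. By Chebyshev's inequality, $\mathbb P(\sqrt{1+s}\,\varepsilon\in A)\to1$. ∎

## Appendix D. Proof of Theorem 3.5

The assumptions imply $s\to0$ and $ps^2\to\infty$. The upper bound therefore follows from Theorem 3.1.

For the lower bound fix $\eta\in(0,1/4)$ and put
$$\alpha=\frac1{1+s},\qquad\delta_0=(1-2\eta)\delta,\qquad N=\lceil\eta^{-1/s}\rceil,\qquad a_i=(\delta_0/i)^{1+s}.$$
Draw independent uniform points $\omega_1,\dots,\omega_N$ on the sphere of radius $\sqrt{(1+s)p}$. Let $\xi$ take each value $\pm\omega_i$ with probability $a_i/2$, and the value zero otherwise. This is eventually possible because $\sum a_i\le\delta(1+1/s)\to0$. Since $\delta^s\to1$,
$$\mathbb P\big(\|\xi\|^2\ge(1+s)p\big)\ge\delta_0^{1+s}\frac{1-N^{-s}}s\ge(1-3\eta-o(1))\frac\delta s.\tag{D.1}$$
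It remains to choose the points so that the inequality in (1.1) fails on at most a fraction $\delta$ of every centered sphere.

For a unit vector $\theta$ put $X_i=\theta^\top\omega_i$, and write $X=X_1$. Comparison of even moments gives $\mathbb Ee^{\lambda X}\le e^{(1+s)\lambda^2/2}$. In this appendix let
$$R_\lambda(x)=\frac{\cosh(\lambda x)-1}{e^{\lambda^2/2}-1}.$$
The inequality in (1.1) holds at $\lambda\theta$ exactly when $\sum_ia_iR_\lambda(X_i)\le1$. The weights are chosen so that, for any random variable $V\ge0$ and any $b>0$,
$$\sum_i\mathbb P(a_iV>b)=\sum_i\mathbb P\big(\delta_0(V/b)^\alpha>i\big)\le\delta_0b^{-\alpha}\,\mathbb EV^\alpha.\tag{D.2}$$

**Lemma D.1.** *Put $R^{(j)}=\sup_{j-1<\lambda\le j}R_\lambda$ for integers $j\ge1$. As $s\to0$,*
$$\sup_{\lambda>0}\mathbb ER_\lambda(X)^\alpha\le1+o(1),\qquad\sup_j\mathbb ER^{(j)}(X)^\alpha\le C.$$

*Proof.* For $\lambda^2\le s^{-1/2}$, the first bound follows from Jensen's inequality and (B.1). For larger $\lambda$, use $(\cosh x)^\alpha\le2^{1-\alpha}\cosh(\alpha x)$ and $\mathbb E\cosh(\alpha\lambda X)\le e^{\alpha\lambda^2/2}$. They give
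$$\mathbb ER_\lambda(X)^\alpha\le2^{1-\alpha}(1-e^{-\lambda^2/2})^{-\alpha}=1+o(1).$$

For the second bound, note that $R^{(1)}(x)\le2\cosh x$. On an interval of length one, the function $\lambda\mapsto\lambda|x|-\lambda^2/2$ exceeds its chord by at most $1/8$. Hence, for $j\ge2$,
$$R^{(j)}(x)\le C\max_{\lambda\in\{j-1,j\}}e^{\lambda|x|-\lambda^2/2}.$$
Finally, $\mathbb Ee^{\alpha(\lambda|X|-\lambda^2/2)}\le2$ for all $\lambda\ge0$. ∎

We now show that, outside a negligible set of directions, a violation of (1.1) requires one large summand. Fix $\theta$ and $j$, and put $Y_i=a_iR^{(j)}(X_i)$. These variables are independent. By (D.2), $\sum_i\mathbb P(Y_i>b)\le C\delta b^{-\alpha}$. Integration gives
$$\sum_i\mathbb E(Y_i\wedge1)\le C\delta/s\to0,\qquad\sum_i\mathbb E(Y_i\wedge1)^2\le C\delta.$$
The events $\{\sum Y_i>\eta/2\}$ and $\{\sum(Y_i\wedge1)>\eta/2\}$ coincide. By Chebyshev's inequality, their probability is eventually at most $C\delta/\eta^2$.

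Next we use the splitting argument of Hoffmann-Jørgensen (1974). Suppose $\sum Y_i-\max Y_i>\eta$, and take the first index at which the partial sum exceeds $\eta/2$. The sum of the later terms must also exceed $\eta/2$. By independence,
$$\mathbb P\Big(\sum Y_i-\max Y_i>\eta\Big)\le C\delta^2/\eta^4.\tag{D.3}$$

Put $T^2=4\log(2N/\delta^2)$, so that $T^2=O(1/s)$ for fixed $\eta$. Call $\theta$ *irregular* if $\max|X_i|>T$, or if the event in (D.3) occurs for some $j\le2T+1$. A fixed direction is irregular with probability at most
$$2Ne^{-T^2/4}+CT\delta^2/\eta^4=o(\delta).$$
Fix a realization of the points for which the irregular directions have uniform measure $o(\delta)$.

Let $\theta$ be regular. If $\lambda\ge2T$, then all $R_\lambda(X_i)\le1$, and the inequality in (1.1) holds at $\lambda\theta$. If $0<\lambda<2T$, then
$$\sum_ia_iR_\lambda(X_i)\le\max_ia_iR_\lambda(X_i)+\eta.$$
A violation therefore requires $a_iR_\lambda(\theta^\top\omega_i)>1-\eta$ for some $i$.

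For fixed $\omega_i$ and uniform $\theta$, the variable $\theta^\top\omega_i$ again has the law of $X$. By (D.2) and Lemma D.1, the violating fraction of the sphere of radius $\lambda$ is at most
$$o(\delta)+(1+o(1))\,\delta_0/(1-\eta),$$
uniformly in $\lambda$. This is eventually less than $\delta$. Thus $\xi$ is admissible in the definition of $P_{\rm set}$. Letting $\eta\to0$ in (D.1) completes the proof. ∎

## Appendix E. Proof of Theorems 4.1 and 4.2

We use the notation of Appendix A, so that $1/\rho=1+\mathtt p/u$.

**Proof of Theorem 4.1.** For $t\le\mu$, the variable $\|B^2w_t\|^2$ is a nonnegative combination of squares of standard normal variables. Its total weight is
$$\operatorname{tr}\{B^2(I-tB^2)^{-1}\}-\mathtt p=u-2f'(t)\le u.$$
For a standard normal $X$ and an event $E$ of probability at most $\delta$,
$$\mathbb EX^2\mathbf 1_E\le\int_0^\infty\min\{\delta,e^{-r/2}\}\,dr=2\delta\log(e/\delta).$$
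Consequently
$$\mathbb E(\Lambda^2\mathbf 1_{\mathcal E})(w_t)\le2y^2\delta+4u\delta\log(e/\delta).$$
By (2.1), $\int_0^\mu e^{-f(t)}dt\le4/u$. By (A.1) and (A.2), $J(\mu)\le e^{-f(\mu)}+\delta/\rho$. Lemma A.1 and (A.2) now give
$$\mathbb P(A)\le e^{-f(\mu)}+9\delta/\rho+16\delta\log(e/\delta).\qquad∎$$

**Proof of Theorem 4.2.** The lower bound is Theorem 5.1(ii), with $s=u/\mathtt p$ and $\pi$ the law of $B\varepsilon/\|B\varepsilon\|$.

For the upper bound let $\Gamma$ be the union of the non-exceptional lines. The event $E=\{B\varepsilon\notin\Gamma\}$ has probability at most $\delta$ and equals $\{\sqrt t\,\varepsilon\in\mathcal E\}$ for every $t>0$. Put
$$Y=\|B\varepsilon\|^2-\mathtt p,\qquad a=\min\{1/4,\sqrt\ell/\mathtt v\},\qquad d=2\mathtt v\sqrt\ell+4\ell.$$
Then $u\ge4d$ and $ad\ge a^2\mathtt v^2+\ell$. Since $a\le1/4$, the Gaussian determinant formula gives $\log\mathbb Ee^{aY}\le a^2\mathtt v^2$. Hence $\mathbb Ee^{a(Y-d)}\le\delta$. Splitting according to whether $Y\le d$, we obtain
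$$\mathbb Ee^{bY}\mathbf 1_E\le2\delta e^{bd},\qquad0\le b\le a.$$

For $t\le a$ and $w=\sqrt t\,\varepsilon$,
$$e^{-ty^2/2}G(w)=e^{t(Y-u)/2},\qquad\Lambda^2(w)\le2y^2+2t(\mathtt p+Y)\le3y^2+4e^{tY/2}.$$
As $y^2\ge1$, the integrand in Lemma A.1 is at most
$$14y^2\delta e^{td-tu/2}\le14y^2\delta e^{-tu/4}.$$
Its integral over $[0,a]$ is at most $56\delta/\rho$. Finally, (A.1) gives
$$J(a)\le\frac2\rho\,\mathbb Ee^{a(Y-u)/2}\le\frac2\rho\,e^{a(d-u)/2}\le\frac{2\delta}\rho.$$
Lemma A.1 with $t_0=0$ and $t_1=a$ yields $\mathbb P(A)\le58\delta/\rho$. ∎

## References

Burkholder, D. L. (1984). Boundary value problems and sharp inequalities for martingale transforms. *Ann. Probab.*, 12:647–702.

Derrida, B. (1981). Random-energy model: an exactly solvable model of disordered systems. *Phys. Rev. B*, 24:2613–2626.

Diaconis, P. and Freedman, D. (1984). Asymptotics of graphical projection pursuit. *Ann. Statist.*, 12:793–815.

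Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.*, 23:532–569.

Hoffmann-Jørgensen, J. (1974). Sums of independent Banach space valued random variables. *Studia Math.*, 52:159–186.

Hsu, D., Kakade, S. M., and Zhang, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.*, 17, no. 52.

Klartag, B. (2017). Super-Gaussian directions of random vectors. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 2169, 187–211.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 28:1302–1338.

Letwin, B. and Mikulincer, D. (2026). Dimension-free Gaussian tail estimates for linear functionals on convex bodies. arXiv:2605.10939.

Liu, Z., Power, S., and Chen, Y. (2025). A new proof of sub-Gaussian norm concentration inequality. arXiv:2503.14347.

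Nazarov, F. (2003). On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1807, 169–187.

Paouris, G. (2006). Concentration of mass on convex bodies. *Geom. Funct. Anal.*, 16:1021–1049.

Ruelle, D. (1987). A mathematical reformulation of Derrida's REM and GREM. *Comm. Math. Phys.*, 108:225–239.

Sodin, S. (2007). Tail-sensitive Gaussian asymptotics for marginals of concentrated measures in high dimension. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1910. arXiv:math/0501382.

Spokoiny, V. (2013). Sharp deviation bounds for quadratic forms. arXiv:1302.1699.

Spokoiny, V. (2023). Deviation bounds for the norm of a random vector under exponential moment conditions with applications. arXiv:2309.02302.

Spokoiny, V. and Zhilova, M. (2013). Sharp deviation bounds for quadratic forms. *Math. Methods Statist.*, 22:100–113.

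Sudakov, V. N. (1978). Typical distributions of linear functionals in finite-dimensional spaces of high dimension. *Soviet Math. Dokl.*, 19:1578–1582.

Zhivotovskiy, N. (2024). Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle. *Electron. J. Probab.*, 29:1–28.
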